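\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An Elementary Convergence Proof for Analytic Neural Networks with a
Small Event-triggering Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu, Zheng, Yi and Chen showed that the trajectories of an analytic neural
network with event-triggered synaptic feedbacks converge to equilibria. We give
a short proof of this theorem, under the smallness condition on the triggering
parameter $\gamma$ that their argument also requires. The deep ingredient of
that argument, the {\L}ojasiewicz gradient inequality, is proved here rather
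than quoted. It follows from a polynomial identity, which we obtain from
Weierstrass division and one trace computation. No subanalytic geometry, curve
selection, resolution of singularities or invariance principle is used. For
$0<\gamma<1$ we also exclude Zeno behavior for every initial value. A periodic
example shows that convergence needs some restriction on $\gamma$.
\end{abstract}
\begin{IEEEkeywords}
Analytic neural network, complete stability, event-triggered rule,
{\L}ojasiewicz inequality, Weierstrass division
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onsider} the network of $n$ neurons governed by
\begin{align}\label{model}
\begin{cases}
\dot x=-Dx-\nabla f(y)+\theta\\
y=g(\Lambda x).
\end{cases}
\end{align}
Here $D$ and $\Lambda$ are diagonal matrices with positive entries $d_i$ and
$\lambda_i$, the input $\theta\in\R^n$ is constant, the cost $f:\R^n\to\R$ is
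real analytic, and $g(s)=1/(1+{\rm e}^{-s})$ acts on each coordinate. A
quadratic cost gives the symmetric Hopfield network \cite{Hop}.

The network has a decreasing energy. This alone does not force convergence to
a single point, because the equilibria need not be isolated. Forti and Tesi
\cite{FT} proved convergence by bounding the length of each trajectory with the
{\L}ojasiewicz gradient inequality \cite{Loj65}. Lu, Zheng, Yi and Chen
\cite[Theorem~1]{LZYC} extended the result to feedbacks that are refreshed only
at triggering events; see also the later version \cite{ZYLC}. Their proof shows
that there are finitely many critical energy levels, builds a compact
neighborhood for each level, establishes a uniform estimate there, and applies
LaSalle's principle.

These steps can be shortened by a known device: it suffices to use the gradient
inequality at one cluster point of the trajectory. The device is due to
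{\L}ojasiewicz \cite{Loj84}, and Absil, Mahony and Andrews \cite{AMA} developed
it for general descent curves. Combined with the energy estimate of
\cite{LZYC}, it gives the simplest earlier route to the theorem that we know.
However, it leaves all the depth inside the gradient inequality. The proofs of
that inequality known to us use the theory of semianalytic or subanalytic sets
\cite{Loj65,BM88,Val}, resolution of singularities \cite{BM97,Fee}, or integral
closure and normalized blowing-up \cite{LT}. More elementary proofs cover
special cases, such as Morse--Bott functions \cite{Fee} and isolated complex
critical points \cite{Den}.

In this paper we replace those theories by a three-step algebraic argument. We
show that for every nonzero convergent power series $h$,
\begin{align*}
\frac1h\quad\text{is a polynomial in}\quad
\frac{\partial_1h}{h},\dots,\frac{\partial_nh}{h}
\end{align*}
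whose coefficients are convergent power series. Clearing denominators gives the
gradient inequality. Apart from calculus and basic algebra, the whole proof of
convergence then rests on the Weierstrass division theorem alone.

The closest earlier work on this point is that of Lejeune-Jalabert and Teissier
\cite[\S6 and Compl\'ement~1]{LT}. They express {\L}ojasiewicz inequalities
through powers of ideals, and under their dictionary the statement above is the
complex gradient inequality. Our contribution is its direct proof, which we have
not seen elsewhere. The energy estimate and the cluster-point argument are known
and are written out for completeness.

Section~\ref{sec2} fixes the model and recalls Weierstrass division.
Section~\ref{sec3} proves convergence for the full range of small triggering
parameters treated in \cite{LZYC,ZYLC}, and then excludes Zeno behavior for
parameters in $(0,1)$. Section~\ref{sec4} contains two examples, and
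Section~\ref{sec5} concludes.

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean norm, $B_r(x)$ is the open
ball of radius $r$ about $x$, and $\partial_i$ is the $i$th partial derivative.
$R_j$ is the integral domain of real power series in $x_1,\dots,x_j$ that
converge near the origin, with $R_0=\R$. Square brackets denote the ring
generated by the listed elements.

\section{Preliminaries and problem formulation}\label{sec2}

Neuron $i$ refreshes its feedback at times $0=t^i_0<t^i_1<\cdots$, where
$t^i_{k+1}=+\infty$ means that it never does so again. For
$t\in[t^i_k,t^i_{k+1})$ its state obeys
\begin{align}\label{sys}
\dot x_i(t)=F_i(t):=-d_ix_i(t)-\partial_if\big(y(t^i_k)\big)+\theta_i,
\end{align}
with $y(t)=g(\Lambda x(t))$. A {\em trajectory} is a continuous solution of
\eqref{sys} on $[0,+\infty)$ with finitely many events in each bounded interval.
Time derivatives are always taken between events. Put
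\begin{align*}
G(x)&=-Dx-\nabla f\big(g(\Lambda x)\big)+\theta,\\
\mathcal S&=\{x\in\R^n:G(x)=0\}.
\end{align*}

\begin{definition}
System \eqref{sys} is {\em convergent} if each of its trajectories tends to a
point of $\mathcal S$. The {\em length} of a trajectory is
$\int_0^{+\infty}\|\dot x(t)\|\,dt$.
\end{definition}

\begin{lemma}\label{bounded}
Let $b_i=\max_{y\in[0,1]^n}|\theta_i-\partial_if(y)|$. Every trajectory satisfies
\begin{align*}
|x_i(t)|\leqslant|x_i(0)|\,{\rm e}^{-d_it}+b_i/d_i .
\end{align*}
\end{lemma}
\begin{IEEEproof}
By \eqref{sys}, the derivative of ${\rm e}^{d_it}x_i(t)$ has absolute value at
most $b_i{\rm e}^{d_it}$. Integrate from $0$ to $t$.
\end{IEEEproof}

Let $a_i(s)=\lambda_ig'(\lambda_is)>0$ be the slope of the $i$th activation. Up
to an additive constant, the energy used in \cite{Hop,FT,LZYC} is
\begin{align*}
L(x)=f\big(g(\Lambda x)\big)-\theta^{\top}g(\Lambda x)
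+\sum_{i=1}^nd_i\int_0^{x_i}s\,a_i(s)\,ds.
\end{align*}
It is analytic on $\R^n$, and differentiation gives
\begin{align}\label{grad}
\nabla L=-AG,\qquad A={\rm diag}\{a_1(x_1),\dots,a_n(x_n)\}.
\end{align}

The one theorem we quote is the following form of Weierstrass division; see
\cite[Ch.~I]{Ruiz}.

\begin{lemma}[Weierstrass]\label{division}
Let $j\geqslant1$, and let $q\in R_j$ satisfy $q(0,\dots,0,x_j)\not\equiv0$. Then
\begin{align*}
R_j=R_{j-1}[x_j]+qR_j .
\end{align*}
\end{lemma}

Every nonzero $q\in R_j$ meets this hypothesis after a linear change of
$x_1,\dots,x_j$: take as the $x_j$-axis a line on which $q$ is not identically
zero.

\section{Event-triggered design}\label{sec3}

The measurement error $e(t)$ has the components
\begin{align*}
e_i(t)=\partial_if\big(y(t)\big)-\partial_if\big(y(t^i_k)\big),
\qquad t\in[t^i_k,t^i_{k+1}),
\end{align*}
so that $G(x(t))=F(t)-e(t)$.

\subsection{Event-triggered Rule}

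Let $\tau_i(t)$ be the time elapsed since the latest update of neuron $i$, and
set
\begin{align}\label{psi}
\Psi_i(t)=\frac{\|F(t)\|\,{\rm e}^{-d_i\tau_i(t)}}
{\big(\sum_{l=1}^n{\rm e}^{-2d_l\tau_l(t)}\big)^{1/2}} .
\end{align}
Given $\gamma>0$, the rule of \cite{LZYC} is
\begin{align}\label{rule}
t^i_{k+1}=\sup\big\{T\geqslant t^i_k:\ |e_i|\leqslant\gamma\Psi_i
\text{ on }[t^i_k,T)\big\}.
\end{align}
An update changes the thresholds and may trigger other neurons at the same
instant. Such updates are performed successively, in any order. Since
$\sum_i\Psi_i^2=\|F\|^2$, the rule guarantees that, between events,
\begin{align}\label{relerr}
\|e(t)\|\leqslant\gamma\|F(t)\| .
\end{align}

\begin{theorem}\label{main}
Let $x(t)$ be a trajectory of \eqref{sys} under the rule \eqref{rule}. Suppose
that there are constants $0<m\leqslant M$ such that
\begin{align}\label{small}
\gamma^2M<m\quad\text{and}\quad m\leqslant a_i\big(x_i(t)\big)\leqslant M
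\end{align}
for all $i$ and all large $t$. Then $x(t)$ has finite length and tends to a point
of $\mathcal S$. In particular, system \eqref{sys} is convergent if
\begin{align}\label{global}
\gamma^2\max_i\lambda_i<4\min_ia_i(b_i/d_i).
\end{align}
\end{theorem}

\begin{remark}
This contains Theorem~1 of \cite{LZYC}. That statement leaves the range of
$\gamma$ implicit, but its proof requires $\alpha-\beta\gamma^2>0$. The
hypothesis is spelled out in \cite[Sec.~III-A]{ZYLC}: $\alpha=(1-c/2)m$ and
$\beta=M/(2c)$, where $0<c<2$ and $m,M$ are the infimum and supremum of
$a_i(x_i(t))$ over all $i$ and $t\geqslant0$. It implies \eqref{small}, because
\begin{align*}
\alpha/\beta=c(2-c)\,m/M\leqslant m/M .
\end{align*}
With no restriction on $\gamma$ the conclusion is false (Example~2). Note also
that \eqref{small} forces $\gamma<1$. In that range every initial value does
generate a trajectory, by Theorem~\ref{zeno}.
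\end{remark}

We prepare the proof with three propositions. The first is the energy estimate
of \cite{LZYC}.

\begin{proposition}\label{energy}
Under the assumptions of Theorem~\ref{main}, let $\kappa=(m-\gamma^2M)/2>0$. For
all large $t$,
\begin{align*}
\frac{d}{dt}L\big(x(t)\big)\leqslant-\kappa\|\dot x\|^2,\qquad
\|\nabla L(x(t))\|\leqslant2M\|\dot x\| .
\end{align*}
\end{proposition}
\begin{IEEEproof}
By \eqref{grad}, $\nabla L=-A(F-e)$. Hence \eqref{relerr} and $\gamma<1$ give the
second bound. For the first,
\begin{align*}
\frac{d}{dt}L=-F^{\top}AF+e^{\top}AF
&\leqslant-\tfrac12F^{\top}AF+\tfrac12e^{\top}Ae\\
&\leqslant-\kappa\|F\|^2,
\end{align*}
where the last step uses \eqref{relerr} and \eqref{small}.
\end{IEEEproof}

The next proposition is the main step. Its idea is simple. If all $\partial_ih$
are divisible by $h$ along a curve, then $h$ cannot be the parameter $\eps$ of
the curve, since the chain rule would give $1=0$ at $\eps=0$. We construct such a
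curve to first order in $\eps$, allowing its coordinates to be commuting
matrices. The chain rule remains valid under the trace.

\begin{proposition}\label{unit}
Let $0\neq h\in R_n$, and put $u_i=\partial_ih/h$ in the fraction field of $R_n$.
Then $1/h$ belongs to the ring $\mathcal B=R_n[u_1,\dots,u_n]$.
\end{proposition}
\begin{IEEEproof}
Suppose not. Then $\mathcal Q=\mathcal B/h^2\mathcal B$ is a nonzero ring. Let
$\eps\in\mathcal Q$ be the class of $h$. Since $h$ can be cancelled in
$\mathcal B$,
\begin{align}\label{exact}
\{v\in\mathcal Q:\eps v=0\}=\eps\mathcal Q .
\end{align}
Let $\mathcal I$ be the kernel of $R_n\to\mathcal Q$, a proper ideal. A linear
change of coordinates preserves the real span of the $u_i$, so it changes none of
$\mathcal B$, $\mathcal Q$, $\mathcal I$.

{\em Step 1: Replace $h$ by a polynomial.} Take the least $j\geqslant0$ such
that, in some linear coordinates,
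\begin{align}\label{normal}
R_n=R_j[x_{j+1},\dots,x_n]+\mathcal I^2 .
\end{align}
It exists because $j=n$ qualifies. We claim that $\mathcal I\cap R_j=0$. Suppose
$0\neq q\in\mathcal I\cap R_j$. Then $j\geqslant1$, as $\mathcal I$ is proper.
After a linear change of $x_1,\dots,x_j$, Lemma~\ref{division} applied to $q^2$
gives $R_j\subseteq R_{j-1}[x_j]+\mathcal I^2$. So \eqref{normal} holds for
$j-1$, a contradiction.

Thus $R_j$ is a subring of $\mathcal Q$. By \eqref{normal} there is a polynomial
$p\in R_j[x_{j+1},\dots,x_n]$ with $h-p\in\mathcal I^2$. The product rule gives
$\partial_ih-\partial_ip\in\mathcal I$. Let $\xi=(\xi_{j+1},\dots,\xi_n)$ be the
classes of $x_{j+1},\dots,x_n$ in $\mathcal Q$. As $\partial_ih=hu_i$, we obtain
\begin{align}\label{relations}
p(\xi)=\eps,\qquad\partial_ip(\xi)\in\eps\mathcal Q\quad(i>j).
\end{align}

{\em Step 2: Pass to finite dimension.} The $\xi_i$ and the classes of the $u_i$
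generate $\mathcal Q$ as an $R_j$-algebra. Among these generators choose a
maximal family, possibly empty, that is algebraically independent over $R_j$. It
generates a polynomial ring $\mathcal P\subseteq\mathcal Q$ over $R_j$. Its
fraction field $K$ contains $\R$.

Let $\mathcal C$ be the ring of fractions of $\mathcal Q$ with denominators in
$\mathcal P\setminus\{0\}$. This multiplicative set does not contain $0$, so
$\mathcal C$ is a nonzero $K$-algebra. By maximality, each of the finitely many
generators is algebraic over $K$. Hence $\dim_K\mathcal C<\infty$. Forming
fractions preserves kernels and images, so \eqref{exact} and \eqref{relations}
hold in $\mathcal C$ as well.

{\em Step 3: Take a trace.} By \eqref{exact}, multiplication by $\eps$ induces an
isomorphism $\mathcal C/\eps\mathcal C\to\eps\mathcal C$. Lift a $K$-basis of
$\mathcal C/\eps\mathcal C$ to $v_1,\dots,v_s\in\mathcal C$. Then
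$v_1,\dots,v_s,\eps v_1,\dots,\eps v_s$ is a $K$-basis of $\mathcal C$. So
$s\geqslant1$, and $v_1,\dots,v_s$ is a basis of $\mathcal C$ over the ring
$K\oplus K\eps$, in which $\eps^2=0$.

In this basis, multiplication by $\xi_i$ has a matrix $X_i+\eps Y_i$ with
$X_i,Y_i\in K^{s\times s}$. The matrices $X_i+\eps Y_i$ commute with one another,
and hence so do the $X_i$. With $I_s$ the identity matrix, \eqref{relations}
becomes
\begin{align}\label{matrices}
p(X+\eps Y)=\eps I_s,\qquad\partial_ip(X)=0\quad(i>j).
\end{align}
On the other hand, every polynomial $p$ over $K$ satisfies
\begin{align}\label{chain}
\tr p(X+\eps Y)=\tr p(X)+\eps\sum_{i>j}\tr\big(\partial_ip(X)Y_i\big).
\end{align}
Indeed, for a monomial the coefficient of $\eps$ is a sum of products containing
exactly one factor $Y_i$. Cyclicity of the trace moves that factor to the end,
and the other factors commute.

Insert \eqref{matrices} into \eqref{chain} and compare the coefficients of
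$\eps$. This gives $s=0$ in $K$, which is impossible because $s\geqslant1$ and
$\R\subseteq K$.
\end{IEEEproof}

\begin{proposition}[{\L}ojasiewicz inequality]\label{loj}
Let $h\in R_n$ with $h(0)=0$. There are an integer $N\geqslant2$ and a constant
$C>0$ such that $|h|^{1-1/N}\leqslant C\|\nabla h\|$ near the origin.
\end{proposition}
\begin{IEEEproof}
We may assume $h\neq0$. In multi-index notation, Proposition~\ref{unit} gives
$1/h=\sum_{|\nu|\leqslant N}c_\nu u^\nu$ for some $N\geqslant2$ and
$c_\nu\in R_n$. Multiplying by $h^N$, we get
\begin{align*}
h^{N-1}=\sum_{|\nu|\leqslant N}c_\nu\,h^{N-|\nu|}(\nabla h)^\nu .
\end{align*}
The $c_\nu$ are bounded near $0$, so there
\begin{align*}
|h|^{1-1/N}\leqslant C_0\big(|h|+\|\nabla h\|\big)
\end{align*}
for some $C_0>0$. Since $h(0)=0$, we have
$C_0|h|\leqslant\frac12|h|^{1-1/N}$ on a smaller neighborhood. Take $C=2C_0$.
\end{IEEEproof}

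We finish with the cluster-point argument of \cite{Loj84,AMA}.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{bounded}, $x(t)$ has a cluster point $x^*$ as $t\to+\infty$.
Consider only times so large that Proposition~\ref{energy} applies. Then
$E(t)=L(x(t))-L(x^*)$ is nonincreasing and tends to $0$. If $E$ reaches $0$, then
$\dot x=0$ from that time on, and the length is finite.

Otherwise $E>0$. Apply Proposition~\ref{loj} to $h(z)=L(x^*+z)-L(x^*)$. Together
with Proposition~\ref{energy}, it gives $r>0$ such that
$E^{1-1/N}\leqslant2CM\|\dot x\|$ whenever $x(t)\in B_r(x^*)$. At such times,
\begin{align}\label{length}
-\frac{d}{dt}E^{1/N}\geqslant\frac{\kappa\|\dot x\|^2}{NE^{1-1/N}}
\geqslant\frac{\|\dot x\|}{C_1},\qquad C_1=\frac{2CMN}{\kappa}.
\end{align}
Choose $t_1$ with $\|x(t_1)-x^*\|+C_1E(t_1)^{1/N}<r$. By \eqref{length}, the
length travelled from $t_1$ until the first exit from $B_r(x^*)$ is at most
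$C_1E(t_1)^{1/N}$. This is less than the distance from $x(t_1)$ to the boundary.
So there is no exit, and the length is again finite.

In both cases $x(t)$ converges, necessarily to $x^*$. By
Proposition~\ref{energy},
$\|\nabla L(x(t))\|^2\leqslant-(4M^2/\kappa)\dot E(t)$, which is integrable.
Hence $\nabla L(x^*)=0$, and $x^*\in\mathcal S$ by \eqref{grad}.

Finally, assume \eqref{global}. Each $a_i$ is even and decreases on
$[0,+\infty)$ from $a_i(0)=\lambda_i/4$. By Lemma~\ref{bounded}, every trajectory
therefore satisfies \eqref{small} with $M=\max_i\lambda_i/4$ and $m$ slightly
smaller than $\min_ia_i(b_i/d_i)$.
\end{IEEEproof}

\begin{remark}
The rule entered only through \eqref{relerr}. So Theorem~\ref{main} also holds
for any other schedule that maintains \eqref{relerr}, such as the rule with a
maximal waiting time in \cite[Theorem~1]{ZYLC}.
\end{remark}

\subsection{Exclusion of Zeno Behavior}

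Zeno behavior means infinitely many events in a bounded time interval. It is
treated separately in \cite[Theorems~2 and~3]{LZYC}, for initial values outside a
null set. The following estimate needs no exceptional set and does not use
Theorem~\ref{main}. As in Tabuada \cite{Tab}, it bounds the growth of the
relative error.

\begin{theorem}\label{zeno}
Let $0<\gamma<1$. For every $x(0)\in\R^n$, the rule \eqref{rule} generates a
trajectory on $[0,+\infty)$. Consecutive updates of each neuron are separated by
at least a constant $\eta>0$ that does not depend on $x(0)$.
\end{theorem}
\begin{IEEEproof}
If $x(0)\in\mathcal S$, the state is constant and no neuron triggers. Let
$x(0)\notin\mathcal S$. Then $e_i(0)=0<\gamma\Psi_i(0)$ for all $i$, so the first
trigger comes at a positive time, if at all.

The maps $G$ and $x\mapsto\nabla f(g(\Lambda x))$ have bounded derivatives on
$\R^n$. Let $\ell>0$ be a Lipschitz constant for both, and put
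$\mu=\ell/(1-\gamma)$. Suppose that the solution has been constructed up to a
time $t>0$ with finitely many updates, and that neuron $i$ is about to trigger at
$t$. Let $\tau\geqslant0$ be the time since its latest update, and write
$w(s)=\|G(x(s))\|$.

We first bound the error from above. By \eqref{relerr},
$(1-\gamma)\|\dot x\|\leqslant w$ before time $t$. Hence
$|\dot w|\leqslant\ell\|\dot x\|\leqslant\mu w$ almost everywhere, and
$w(s)\leqslant{\rm e}^{\mu(t-s)}w(t)$ for $s\leqslant t$. In particular $w(t)>0$,
and just before the update
\begin{align}\label{upper}
|e_i|\leqslant\int_{t-\tau}^t\mu w(s)\,ds\leqslant({\rm e}^{\mu\tau}-1)\,w(t).
\end{align}

Next we bound the threshold from below. The left limits $F^-$ and $e^-$ at $t$
satisfy \eqref{relerr}, so $w(t)=\|F^--e^-\|\leqslant2\|F^-\|$. Each neuron $l$
that has already been updated at the instant $t$ has changed $F^-_l$ into
$F^-_l-e^-_l$. The current value of $F$ therefore satisfies
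\begin{align*}
\|F\|\geqslant\|F^-\|-\|e^-\|\geqslant\tfrac12(1-\gamma)\,w(t).
\end{align*}
By \eqref{psi},
\begin{align}\label{lower}
\gamma\Psi_i\geqslant\sigma\,{\rm e}^{-d_i\tau}w(t),\qquad
\sigma=\frac{\gamma(1-\gamma)}{2\sqrt n}.
\end{align}

Both $e_i$ and $\Psi_i$ are continuous as long as no update is made, so
triggering requires $|e_i|\geqslant\gamma\Psi_i$. Now \eqref{upper} and
\eqref{lower} give
$\sigma\leqslant{\rm e}^{d_i\tau}({\rm e}^{\mu\tau}-1)
\leqslant{\rm e}^{(\mu+d_i)\tau}-1$, whence
\begin{align*}
\tau\geqslant\eta:=\frac{\ln(1+\sigma)}{\mu+\max_ld_l}.
\end{align*}
Thus no neuron triggers twice at one instant, and events cannot accumulate.
Between events \eqref{sys} is a linear equation with constant input, so the
solution extends to $[0,+\infty)$.
\end{IEEEproof}

\section{Examples}\label{sec4}

The first example illustrates Proposition~\ref{unit}. The second shows that
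$\gamma$ cannot be arbitrary in Theorem~\ref{main}.

\noindent{\bf Example 1:} The function $h=x_1^2x_2^2$ has non-isolated critical
points. Here $u_i=2/x_i$ and $1/h=u_1^2u_2^2/16$. Clearing denominators gives
$16h^3=(\partial_1h)^2(\partial_2h)^2$, and so
$|h|^{3/4}\leqslant\frac12\|\nabla h\|$.

\noindent{\bf Example 2:} Take $n=1$, $d_1=\lambda_1=1$, $\theta=0$, $\gamma=3$
and
\begin{align*}
f(y)=\frac{3(2y-1)^2}{4\tanh(1/2)} .
\end{align*}
The feedback $\phi(x)=f'(g(x))=3\tanh(x/2)/\tanh(1/2)$ is odd and increasing,
with $\phi(1)=3$. Moreover $\Psi_1=|F|$. Starting from $x(0)=1$, the state
decreases according to $\dot x=-x-3$. Meanwhile the ratio
\begin{align*}
\frac{|e|}{\Psi_1}=\frac{3-\phi(x)}{x+3}
\end{align*}
increases strictly and reaches $3$ at $x=-1$. The neuron triggers there. By
symmetry the state then returns to $1$, where the neuron triggers again. The
trajectory is periodic and does not converge.

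\section{Conclusion}\label{sec5}

Under the smallness condition \eqref{small}, convergence of the event-triggered
network follows from the energy estimate and one polynomial identity at a cluster
point. The identity needs only Weierstrass division and the cyclicity of the
trace. For $0<\gamma<1$, a direct estimate also shows that the rule is free of
Zeno behavior for all initial values.

\end{document}
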